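# RollSat: Removing the Heterogeneity Penalty of Packet Loss in Decentralized Federated Learning for LEO Satellite Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Satellites in low Earth orbit (LEO) can train a common model over inter-satellite links (ISLs), but the links between orbital planes drop packets. DFedSat fills each lost packet with the receiver's freshly trained parameters. Its nonconvex guarantee has no speedup in the number of satellites, and data heterogeneity enters its leading $T^{-1/2}$ term. We show that a different compensation rule removes this heterogeneity term. In the resulting method, RollSat, models travel one way around the constellation, and a lost packet is replaced by the parameters that the receiver held *before* training. RollSat needs no acknowledgments or tracking variables, and its links may have unequal and unknown delivery probabilities. It has linear speedup whenever these probabilities are at least the reciprocal of the number of satellites per plane. Heterogeneity enters only at order $T^{-2/3}$. A variant with two more buffers needs a heterogeneity bound only at the initial point and has no $T^{-2/3}$ term. We also determine the leading term of DFedSat up to absolute constants, which shows that tuning DFedSat cannot give these rates.

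## I. Introduction

LEO constellations collect more data than they can send to the ground, and their contacts with ground stations are short. This motivates decentralized federated learning (DFL) over ISLs. Links inside an orbital plane are stable. Links between planes suffer from Doppler shifts and pointing errors, so a training method has to tolerate missing packets.

Yang, Zhang and Liu [1] proposed DFedSat for $M$ planes of $K$ satellites. A round consists of $I$ local stochastic gradient steps, an exact average inside each plane, and $C$ gossip steps between planes. Their main theorem leads to the rate

$$O\Big(\frac{\Delta+\zeta^2+\sigma^2/I}{\sqrt T}\Big)+\text{higher-order terms}.\tag{1}$$

Here $\Delta$ is the initial gap, $\sigma^2$ is the gradient variance, and $\zeta^2$ measures heterogeneity.

More is known for reliable links. Decentralized SGD has linear speedup, and $\zeta$ appears only in higher-order terms [2], [3]. Those terms depend on the inverse spectral gap, which is of order $M^2$ on a ring. Optimal complexities are known in terms of the diameter [4] and of bandwidth [5]. Relaying sums along a tree also removes the influence of heterogeneity [6].

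Packet loss changes the problem because an exchange can succeed in only one direction. The network average then moves at random [7], [8]. The rate of Yu et al. [9] for lossy all-reduce has $\zeta$ in its leading term. Ye, Liang and Li [10] analyze replacement by local parameters for symmetric link reliabilities, and reception-aware weights are studied in [11]. Other methods add state: running sums in robust push-sum and gradient tracking [12], [13], correction variables for row-stochastic networks [14], or a tracking vector on random networks [15].

This paper asks whether a protocol that exchanges only models, and gets no feedback, can keep the leading term of reliable training. We know of no earlier nonconvex guarantee of this kind for unequal and unknown loss probabilities. Our contributions are the following, where $p$ is a lower bound on the delivery probabilities.

- **A heterogeneity-free leading term.** For $p\ge 1/K$, RollSat has leading term $\sqrt{L\Delta\sigma^2/(MKIT)}$, the order attained by centralized minibatch SGD. Its other terms depend on $M/p$ in place of $M^2/p$. It uses a fraction $1/(2C)$ of DFedSat's inter-plane traffic (Theorem 1).

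- **No global heterogeneity assumption.** A two-way variant, RollSat+, has this leading term for every $p>0$. Its remainder is of order $M/(pT)$, without logarithmic factors (Theorem 2).

- **A separation from DFedSat.** We prove matching bounds on the leading term of DFedSat for every $C$. With exact gradients and $p<1$, DFedSat needs order $\varepsilon^{-4}$ rounds to reach squared gradient norm $\varepsilon^2$. RollSat needs $O(\varepsilon^{-3})$ rounds, and RollSat+ needs $O(\varepsilon^{-2})$. These bounds also correct the network dependence in (1) (Theorem 3).

Several ingredients are classical. Passing a model around a cycle is the incremental gradient method [16], known in federated learning as sequential training [17]. Updates that preserve a fixed point under arbitrary omissions underlie asynchronous iteration [18]. RollSat+ combines relayed sums [6] with a momentum analysis of the kind used in [19]. Bounding the drift of an average by dissipated disagreement is an idea of [8]. What is new here is the rollback protocol and its analysis under packet-level loss.

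Section II gives the model and Section III the algorithms. Section IV states the results, Section V compares the rates, and Section VI concludes. The appendices contain the proofs.

*Notations:* $\odot$ is the entrywise product, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. For a random sequence $x=(x^t)$, put
$$\|x\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|x^t\|^2,\qquad (Dx)^t=x^{t+1}-x^t.$$

## II. System Model

### A. LEO Satellite Constellations

There are $M\ge3$ planes and $n=MK$ satellites $s_{mk}$. Each plane can compute one exact average per round. Satellite $s_{mk}$ has inter-plane links to $s_{m-1,k}$ and $s_{m+1,k}$, with the planes arranged in a ring.

### B. Satellite Computing Model

As in the convergence analysis of [1], the satellites have equal weights. The objective is
$$f=\frac1M\sum_{m=1}^M F_m,\qquad F_m=\frac1K\sum_{k=1}^K f_{mk}.$$
All local models $w_{mk}^t$ start at $w^0$. In round $t$, *orbit computing* sets $w_{mk}^{t,0}=w_{mk}^t$ and performs
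$$w_{mk}^{t,i+1}=w_{mk}^{t,i}-\eta\nabla f_{mk}(w_{mk}^{t,i},\xi_{mk}^{t,i}),\qquad 0\le i<I.\tag{2}$$
*Orbit reduce* then gives every satellite of plane $m$ the vector
$$z_m^t=\frac1K\sum_k w_{mk}^{t,I}.\tag{3}$$

### C. ISL Packet Failure Model

Each use of a directed inter-plane link $\ell$ produces a binary mask $\mathbf m$ that marks the delivered coordinates. Only the receiver sees it. Every entry has mean $p_\ell\ge p>0$, where $p_\ell$ does not change over time.

Masks are independent across directed links and uses, and are independent of the data samples. Entries of one mask may be arbitrarily dependent. This covers the independent packets of [1] and also the loss of a whole message. Our algorithms know $p$, but not the individual $p_\ell$.

For each $k$, DFedSat starts from $x_m=z_m^t$ and repeats the following step $C$ times to obtain $w_{mk}^{t+1}$:
$$x_m'=x_m+\frac13\sum_{j=m\pm1}\mathbf m_{jk\to mk}\odot(x_j-x_m).\tag{4}$$

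## III. RollSat

### A. The Design of RollSat

RollSat keeps (2) and (3) and replaces (4). Plane $M$ stores one additional vector $v$, called the *anchor*. It is a slow moving average of that plane's output.

> **Algorithm 1: RollSat**
>
> **Input:** $w^0,\eta,I,T$ and an anchor weight $\theta$. Set $v^0=w^0$.
>
> For $t=0,\dots,T-1$:
>
> 1. Perform orbit computing (2) and orbit reduce (3).
> 2. Each plane $m<M$ sends $z_m^t$ to plane $m+1$. Plane $M$ sends $z_0^t:=v^t$ to plane $1$.
> 3. With $\mathbf m_{mk}^t$ the mask of its incoming link, each satellite sets
> $$w_{mk}^{t+1}=w_{mk}^t+\tfrac12\,\mathbf m_{mk}^t\odot(z_{m-1}^t-w_{mk}^t).\tag{5}$$
> 4. Plane $M$ sets $v^{t+1}=v^t+\theta(z_M^t-v^t)$.

Apart from the anchor, a satellite carries only its model from one round to the next.

### B. Rollback Compensation for Unreliable ISLs

Update (5) fills the missing packets with the pre-training model $w_{mk}^t$ and averages the result with that model. A plane's training increment therefore has an effect only by crossing to the next plane. Any chain of updates that goes once around the ring collects exactly one increment from each plane, whatever the masks are.

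**Remark 1.** Suppose that gradients are exact and that training a vector $v$ successively in planes $1,\dots,M$ returns $v$. Give each plane the corresponding intermediate model. Then $z_{m-1}=w_{mk}$ on every link, so this state is stationary for every mask. In DFedSat, differences between neighbors must persist to balance the unequal local gradients. Packet loss turns those differences into noise.

### C. A Two-Way Variant

RollSat leaves one direction of each link idle. RollSat+ sends gradient sums forward and models backward. Each satellite stores two additional vectors, initialized as $u_{mk}^{-1}=0$ and $q_{mk}^0=0$. We keep $q_{1k}^t=0$ and $w_{Mk}^t=v^t$, with $v^0=w^0$.

Let $g_{mk}^t$ be the mean of $I$ stochastic gradients at $w_{mk}^t$. With parameters $\beta$ and $h$, a round is
$$
\begin{aligned}
u_{mk}^t&=(1-\beta)u_{mk}^{t-1}+\beta g_{mk}^t,\\
z_m^t&=\frac1K\sum_k\big(q_{mk}^t+u_{mk}^t/M\big),\\
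q_{mk}^{t+1}&=q_{mk}^t+\tfrac12\,\mathbf m_{mk}^t\odot(z_{m-1}^t-q_{mk}^t)&&(m>1),\\
w_{mk}^{t+1}&=w_{mk}^t+\tfrac12\,\tilde{\mathbf m}_{mk}^t\odot(w_{m+1,k}^t-w_{mk}^t)&&(m<M),\\
v^{t+1}&=v^t-hz_M^t.
\end{aligned}\tag{6}
$$
Here $\tilde{\mathbf m}$ denotes a backward mask. A round uses one orbit reduce and at most one vector per directed link, as DFedSat does with $C=1$.

## IV. Convergence Analysis

We use the assumptions of [1], with the norms in the last two squared as in its proofs.

**Assumption 1** *(Smoothness).* Every $\nabla f_{mk}$ is $L$-Lipschitz.

**Assumption 2** *(Local noise).* Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

**Assumption 3** *(Heterogeneity).* For every $w$,
$$\frac1n\sum_{m,k}\|\nabla f_{mk}(w)-\nabla f(w)\|^2\le\zeta^2.$$

Let $\Delta>0$ satisfy $f(w^0)-\inf f\le\Delta$, and let $\bar w^t$ be the mean of all local models. We bound the criterion of [1] plus the consensus error:
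$$\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla f(\bar w^t)\|^2+\frac{L^2}n\sum_{m,k}\|w_{mk}^t-\bar w^t\|^2\Big].$$
Define
$$\tau=\frac Mp,\qquad \chi=\frac{1-p}{Kp},\qquad \bar\sigma^2=\frac{\sigma^2}{nI},\qquad \tilde\zeta^2=\zeta^2+\bar\sigma^2+\frac{\sigma^2}{M^2I}.$$

**Theorem 1.** There are absolute constants $c_0,c_1>0$ with the following property. Under Assumptions 1–3, run RollSat with $\theta=c_0/\tau$ and $0<\alpha:=\eta IM\le c_1/L$. Then, for every $T\ge1$,
$$\mathcal R_T\lesssim\frac{\tau\Delta}{\alpha T}+\frac{(1+\chi)\alpha L\bar\sigma^2}{\tau}+\alpha^2L^2\tilde\zeta^2+\frac{\alpha L\tau\zeta^2}{T}.\tag{7}$$

*Proof.* See Appendix C. □

**Corollary 1.** For every $T\ge1$, some stepsize $\eta\ge0$, independent of the individual $p_\ell$, gives
$$\mathcal R_T\lesssim\sqrt{\frac{(1+\chi)L\Delta\sigma^2}{MKI\,T}}+\Big(\frac{ML\Delta\tilde\zeta}{pT}\Big)^{2/3}+\frac{ML\Delta}{pT}.\tag{8}$$

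*Proof.* Put $B=\tau L\Delta/T$ and
$$a=\min\Big\{c_1,\ \sqrt{\frac{B\tau}{(1+\chi)\bar\sigma^2}},\ \Big(\frac B{\tilde\zeta^2}\Big)^{1/3}\Big\},$$
omitting entries with a zero denominator. The right side of (8) has order $B/a$. If $a\ge\tau/T$, take $\alpha=a/L$. Every term of (7) is then at most $B/a$. Otherwise $B/a>L\Delta$, and $\eta=0$ gives $\mathcal R_T=\|\nabla f(w^0)\|^2\le2L\Delta$. □

**Remark 2.** If $p\ge1/K$, then $\chi\le1$. In that range neither packet loss nor heterogeneity affects the order of the leading term.

**Theorem 2.** Let Assumptions 1 and 2 hold, and require the inequality in Assumption 3 only at $w^0$. Run RollSat+ with
$$\beta=\min\Big\{\frac1\tau,\sqrt{\frac{L\Delta}{T\bar\sigma^2+\tau^2\zeta^2}}\Big\},\qquad h=\frac{c_2\beta}L,$$
where $c_2$ is a small absolute constant. Then, for every $T\ge1$,
$$\mathcal R_T\lesssim\sqrt{\frac{L\Delta\sigma^2}{MKI\,T}}+\frac{M\big(L\Delta+\zeta\sqrt{L\Delta}\big)}{pT}.\tag{9}$$

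*Proof.* See Appendix D. □

**Remark 3.** A plane can also share its received packets over its reliable links, at the cost of more intra-plane traffic. It then acts as one satellite with gradient variance at most $\sigma^2/K$. Thus (9) holds with $p$ replaced by $1-(1-p)^K$.

The next theorem shows that these rates require a change of algorithm.

**Theorem 3.** Consider DFedSat with all $p_\ell=p$. Put
$$h=\eta I,\qquad \gamma=\min\Big\{1,\frac{pC}{M^2}\Big\},\qquad V=\frac{\sigma^2}{nI}+\frac{(1-p)\zeta^2}{n\gamma}.$$

(a) Under Assumptions 1–3, if $0<hL\le c_3\gamma$ for a small absolute constant $c_3$, then
$$\mathcal R_T\lesssim\frac\Delta{hT}+hLV+h^2L^2\Big(\frac{\zeta^2}{\gamma^2}+\frac{\sigma^2}{KI\gamma}+\frac{\sigma^2}I\Big).$$
In particular, if $V>0$ and $T$ is large, $h=\sqrt{\Delta/(LVT)}$ gives $\mathcal R_T\lesssim\sqrt{L\Delta V/T}$.

(b) Let $p<1$ and $\zeta>0$. For all sufficiently large $T$ and every $\eta\in(0,1/(4LI)]$, some quadratic problem satisfying Assumptions 1–3 has
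$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2\gtrsim\sqrt{\frac{L\Delta V}T}.$$

*Proof.* See Appendix E. □

**Remark 4.** The proof in [1] treats the network average as conserved by (4), which holds only in expectation. Take the heterogeneous instance of Appendix E with $\sigma=0$ and $K=C=1$. The bound printed in [1, Theorem 1] is at most $(18+o(1))hL\zeta^2$ as $h\to0$. By (21) below, the true value for large $T$ is at least of order $hL\zeta^2M(1-p)/p$. The printed bound therefore fails for large $M$, and Theorem 3(a) replaces it. None of our proofs uses that bound.

**Remark 5.** Unequal link probabilities can also bias DFedSat. Let $C=1$, and let all links into plane $m$ have probability $p_m$. The mean gossip matrix $P$ has stationary vector $\pi_m\propto1/p_m$. For $f_{mk}(w)=Lw^2/2-b_mw$ with $\sum_m b_m=0$, the mean of $z^t$ tends to
$$\frac aL\big(\mathrm{Id}-(1-a)P\big)^{-1}b,\qquad a=1-(1-\eta L)^I.$$
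As $\eta\to0$, every entry tends to $\pi^\top b/L$, whereas the minimizer is $0$. Theorems 1 and 2 cover these links.

## V. Comparison of Rates

The table lists the rounds needed to reach squared gradient norm $\varepsilon^2$, with $L=\Delta=1$ and $C=1$. The DFedSat row holds as $\varepsilon\to0$, for $p<1$ and $\zeta>0$.

| Method | Delivery probabilities | Inter-plane vectors per satellite and round | Rounds |
|---|---|---|---|
| DFedSat (Theorem 3) | equal | 2 | $\Theta\big(\frac{\sigma^2}{nI\varepsilon^4}+\frac{\chi M\zeta^2}{\varepsilon^4}\big)$ |
| RollSat | unknown, at least $p$ | 1 | $O\big(\frac{(1+\chi)\sigma^2}{nI\varepsilon^4}+\frac{M\tilde\zeta}{p\varepsilon^3}+\frac M{p\varepsilon^2}\big)$ |
| RollSat+ | unknown, at least $p$ | 2 | $O\big(\frac{\sigma^2}{nI\varepsilon^4}+\frac{M(1+\zeta)}{p\varepsilon^2}\big)$ |

The heterogeneity cost of DFedSat grows with the number of planes. More gossip reduces it, but $V\ge(1-p)\zeta^2/n$ for every $C$.

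For lossless networks with $M$ nodes, batch size $KI$ and diameter of order $M$, the worst-case lower bound of [4] for zero-respecting algorithms is $\Omega(\sigma^2/(nI\varepsilon^4)+M/\varepsilon^2)$. RollSat+ has this order when $p$ is bounded below and the initial heterogeneity is bounded. With the sharing in Remark 3, $p\ge1/K$ suffices.

## VI. Conclusion

Self-compensated gossip turns data heterogeneity into a leading-order error. One-way dissemination with rollback removes that error while exchanging only models, and it tolerates unequal link qualities without estimating them.

The results are theoretical, and we report no experiments. They require one distinguished plane and losses that are independent over time. Bursty links and the tightness of the middle term in (8) remain open.

## Appendix A: Technical Preliminaries

For DFedSat, set $v^t=\bar w^t$. For the other methods, $v^t$ is as in Section III. Write the mean of the $KI$ stochastic gradients computed by plane $m$ in round $t$ as
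$$g_m^t=\nabla F_m(v^t)+r_m^t+\epsilon_m^t.$$
Here $\epsilon_m^t$ is the mean sampling error, and $r_m^t$ is the error from evaluating gradients away from $v^t$. Given the past, the $\epsilon_m^t$ are centered and independent across planes, with variance at most $\sigma^2/(KI)$. A bar on $g$, $r$ or $\epsilon$ denotes the mean over planes. Put
$$G^2=\|\nabla f(v)\|_T^2,\quad W^2=\frac1n\sum_{m,k}\|w_{mk}-v\|_T^2,\quad R^2=\frac1M\sum_m\|r_m\|_T^2,$$
and $\Gamma=2L\Delta+\zeta^2$. These quantities are finite by Assumptions 1 and 2. Smoothness and the variance decomposition give
$$T\mathcal R_T\le2G^2+2L^2W^2,\qquad \frac1M\sum_m\|\nabla F_m(w^0)\|^2\le\Gamma.\tag{10}$$

The first two lemmas are standard.

**Lemma 1.** For the local steps (2), under Assumptions 1–3 and $\eta IL\le1/2$,
$$R^2\lesssim L^2W^2+(\eta IL)^2\big(G^2+T\zeta^2+T\sigma^2/I\big).$$

**Lemma 2.** Let $Y^0=w^0$ and $Y^{t+1}=Y^t-h(\nabla f(Y^t)+b^t)+\nu^t$. If $\mathbb E[\nu^t\mid Y^t]=0$ and $0<hL\le1/2$, then
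$$\|\nabla f(Y)\|_T^2\le\frac{2\Delta}h+\|b\|_T^2+\frac{2L}h\|\nu\|_T^2.$$

The next lemma is the main tool. The coefficient of $\|z-\rho\|_T^2$ is exactly one for every delivery probability, so the inequality can be chained over unequal links.

**Lemma 3.** Let $w^{t+1}=w^t+\frac12\mathbf m^t\odot(z^t-w^t)$, and let $\rho$ be a reference sequence. Suppose that $\mathbf m^t$ has entries of mean $p_\ell\ge p$ and is independent of $(w^t,z^t,\rho^t)$. For $0<\delta<1$,
$$(1-\delta)\|w-\rho\|_T^2+\tfrac12\|z-w\|_T^2\le\|z-\rho\|_T^2+\frac2p\,\mathbb E\|w^0-\rho^0\|^2+\frac4{\delta p^2}\|D\rho\|_T^2.$$

A *relay* is a composition of at most $M$ stages. Each stage is one link as in Lemma 3, or the average of $K$ such links with a common input.

**Lemma 4.** Let a relay have all buffers initialized at a fixed vector $x$. Suppose its input $\rho^t$ is determined before the masks of round $t$ are drawn. Its output $\mathcal B\rho$ satisfies
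$$\|\mathcal B\rho-\rho\|_T^2\le4\tau\,\mathbb E\|\rho^0-x\|^2+16\tau^2\|D\rho\|_T^2.$$
If $x=0$, then also $\|\mathcal B\rho\|_T\le\|\rho\|_T$.

## Appendix B: Proofs of Lemmas 1–4

*Proof of Lemma 1.* Fix $m,k,t$, and let $S=\max_{i\le I}(\mathbb E\|w_{mk}^{t,i}-w_{mk}^t\|^2)^{1/2}$. The sampling errors are martingale differences. Summing (2) therefore gives
$$S\le\eta I\big(\mathbb E\|\nabla f_{mk}(w_{mk}^t)\|^2\big)^{1/2}+\eta ILS+\eta\sqrt I\,\sigma.$$
Absorb the middle term and use $\|\nabla f_{mk}(w_{mk}^t)\|\le\|\nabla f_{mk}(v^t)\|+L\|w_{mk}^t-v^t\|$. The mean of $\|\nabla f_{mk}(v^t)\|^2$ over the satellites is at most $\|\nabla f(v^t)\|^2+\zeta^2$. The claim now follows from
$$\|r_m^t\|^2\le\frac{L^2}{KI}\sum_{k}\sum_{i<I}\|w_{mk}^{t,i}-v^t\|^2.\qquad\square$$

*Proof of Lemma 2.* Write $a=\nabla f(Y^t)$. By smoothness,
$$\mathbb Ef(Y^{t+1})\le\mathbb E\big[f(Y^t)-h\langle a,a+b^t\rangle+Lh^2\|a+b^t\|^2+L\|\nu^t\|^2\big].$$
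Substitute $2\langle a,a+b^t\rangle=\|a\|^2+\|a+b^t\|^2-\|b^t\|^2$, use $Lh^2\le h/2$, and sum over $t$. □

*Proof of Lemma 3.* Put $d=w-\rho$, $y=z-\rho$ and $\lambda=p_\ell/2$. A coordinate of $w^{t+1}-\rho^t=d^{t+1}+(D\rho)^t$ equals that of $(d^t+y^t)/2$ with probability $p_\ell$. Otherwise it equals that of $d^t$. Hence
$$\mathbb E\|d^{t+1}+(D\rho)^t\|^2=(1-\lambda)\mathbb E\|d^t\|^2+\lambda\mathbb E\|y^t\|^2-\frac\lambda2\mathbb E\|y^t-d^t\|^2.$$
By Young's inequality, the left side is at least
$$(1-\delta\lambda)\mathbb E\|d^{t+1}\|^2-\frac1{\delta\lambda}\mathbb E\|(D\rho)^t\|^2.$$
Sum over $t<T$ and use $\sum_{t<T}\mathbb E\|d^{t+1}\|^2\ge\|d\|_T^2-\mathbb E\|d^0\|^2$. Dividing by $\lambda\ge p/2$ gives the claim. □

*Proof of Lemma 4.* Apply Lemma 3 at each stage with reference $\rho$ and $\delta=1/(2M)$. For parallel links, also use convexity of the squared norm. The squared error $X_j$ after $j$ stages satisfies $X_0=0$ and
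$$(1-\delta)X_j\le X_{j-1}+\frac2p\mathbb E\|\rho^0-x\|^2+\frac{8M}{p^2}\|D\rho\|_T^2.$$
Since $(1-\delta)^{-M}\le2$, the first claim follows. For the second, apply Lemma 3 at each stage with reference $0$ and let $\delta\to0$. □

## Appendix C: Proof of Theorem 1

We take $c_0,c_1\le1/2$, and choose $c_0$ before $c_1$.

**Step 1: A reference profile.** For $0\le m\le M$, define
$$\rho_m^t=v^t-\eta I\sum_{l\le m}\nabla F_l(v^t).$$
Thus $\rho_0=v$ and $\rho_M=v-\alpha\nabla f(v)$. Assumptions 1 and 3 give
$$\|(D\rho_m)^t\|\le2\|(Dv)^t\|,\qquad \|\rho_m^t-v^t\|^2\le\alpha^2\big(\|\nabla f(v^t)\|^2+\zeta^2\big).\tag{11}$$
Put
$$d_{mk}=w_{mk}-\rho_{m-1},\qquad y_m=z_m-\rho_m,\qquad e_{mk}=z_{m-1}-w_{mk}.$$
Then $y_0=0$ and $\|d_{mk}^0\|^2\le\alpha^2\Gamma$. Since $z_m=K^{-1}\sum_kw_{mk}-\eta Ig_m$, the term $\nabla F_m(v)$ cancels in $y_m$:
$$y_m=\frac1K\sum_kd_{mk}-\eta I(\epsilon_m+r_m).\tag{12}$$

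**Step 2: Summing over the links.** Define
$$A_m=\frac1K\sum_k\|d_{mk}\|_T^2,\qquad B_m=\|y_m\|_T^2,\qquad E_m=\frac1K\sum_k\|e_{mk}\|_T^2.$$
Apply Lemma 3 with reference $\rho_{m-1}$ and $\delta=1/(2M)$. By (11),
$$(1-\delta)A_m+\tfrac12E_m\le B_{m-1}+U,\qquad U=\frac{2\alpha^2\Gamma}p+\frac{32M}{p^2}\|Dv\|_T^2.$$
In (12), $\epsilon_m^t$ is uncorrelated with each $d_{mk}^t$. Young's inequality applied to the term $r_m$ gives
$$B_m\le(1+\delta)A_m+U_m,\qquad U_m=\eta^2I^2\Big(\frac{2T\sigma^2}{KI}+3M\|r_m\|_T^2\Big).$$
Let $\kappa=(1+\delta)/(1-\delta)$, so that $\kappa^M\le3$. The last two inequalities imply
$$B_m+\tfrac12E_m\le\kappa(B_{m-1}+U)+U_m.$$
Multiply by $\kappa^{-m}$ and telescope from $B_0=0$. Together with $A_m\le2(B_{m-1}+U)$, this yields
$$\max_m(A_m+B_m)+\sum_mE_m\lesssim\tau^2\|Dv\|_T^2+\alpha^2\big(\tau\Gamma+T\bar\sigma^2+R^2\big).$$
The anchor satisfies $Dv=\theta(y_M-\alpha\nabla f(v))$. Hence $\tau^2\|Dv\|_T^2\le2c_0^2(B_M+\alpha^2G^2)$. Fix $c_0$ small enough to absorb $B_M$. We obtain
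$$\max_mA_m+\sum_mE_m\lesssim\alpha^2Q,\qquad Q:=\tau\Gamma+G^2+T\bar\sigma^2+R^2.\tag{13}$$
This controls the sum of all $M$ link discrepancies, and $Q$ has no term $T\zeta^2$.

**Step 3: Evaluation errors.** By (11) and (13), $W^2\lesssim\alpha^2(Q+T\zeta^2)$. Insert this into Lemma 1 with $\eta I=\alpha/M$. For small $c_1$, the term $R^2$ in $Q$ can be absorbed, which gives
$$R^2+L^2W^2\lesssim\alpha^2L^2\big(\tau\Gamma+G^2+T\tilde\zeta^2\big).\tag{14}$$

**Step 4: A weighted average.** Let $p_{mk}$ be the delivery probability of the link into $s_{mk}$. For the analysis only, define
$$Z=\frac1\theta+\sum_{m,k}\frac2{Kp_{mk}},\qquad Y^t=\frac1Z\Big(\frac{v^t}\theta+\sum_{m,k}\frac{2w_{mk}^t}{Kp_{mk}}\Big).$$
We have $Y^0=w^0$ and $1/\theta\le Z\le2/\theta$. Each $w_{mk}^t$ has weight at most $2\theta/(Kp)\le1/n$, so $\|Y-v\|_T\le W$. Put
$$\mu^t=\frac1K\sum_{m,k}\Big(\frac{\mathbf m_{mk}^t}{p_{mk}}-\mathbf 1\Big)\odot e_{mk}^t.$$
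The updates telescope around the ring:
$$Z(DY)^t=z_M^t-z_0^t+\sum_m\Big(z_{m-1}^t-\frac1K\sum_kw_{mk}^t\Big)+\mu^t=-\alpha\bar g^t+\mu^t.\tag{15}$$
Every plane has the same weight in (15), although the $p_{mk}$ differ. Given everything before the masks of round $t$, the summands of $\mu^t$ are independent and centered. By (13),
$$\|\mu\|_T^2=\sum_{m,k}\frac{1-p_{mk}}{K^2p_{mk}}\|e_{mk}\|_T^2\le\chi\sum_mE_m\lesssim\chi\alpha^2Q.$$

**Step 5: Descent.** Apply Lemma 2 with
$$h=\alpha/Z\asymp\alpha/\tau,\qquad b=\nabla f(v)-\nabla f(Y)+\bar r,\qquad \nu=-h\bar\epsilon+\mu/Z.$$
Using $G\le\|\nabla f(Y)\|_T+LW$, we get
$$G^2\lesssim\frac\Delta h+R^2+L^2W^2+hL\big(T\bar\sigma^2+\chi Q\big).$$
Since $h\chi\le\alpha\theta/(Kp)\le\alpha$,
$$hL\chi Q\le hL\chi T\bar\sigma^2+\alpha L(\tau\Gamma+G^2+R^2).$$
Insert (14), and decrease $c_1$ so that the terms in $G^2$ can be absorbed. Using (14) once more gives
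$$G^2+L^2W^2\lesssim\frac\Delta h+hL(1+\chi)T\bar\sigma^2+\alpha^2L^2T\tilde\zeta^2+\alpha L\tau\Gamma.$$
Finally, $\alpha L\tau\Gamma\le2\tau\Delta/\alpha+\alpha L\tau\zeta^2$. Now (10) gives (7). □

## Appendix D: Proof of Theorem 2

The backward updates in (6) are relays with input $v$ and initial value $v^0$. Lemma 4 and smoothness give
$$R\le LW\le4L\tau\|Dv\|_T.\tag{16}$$

Let $(\mathcal Hx)^t=\beta\sum_{j=0}^t(1-\beta)^{t-j}x^j$. This operator does not increase $\|\cdot\|_T$. Let $\mathcal B_m$ be the forward relay from plane $m$ to plane $M$, with $\mathcal B_M$ the identity. Put $\rho_m=\mathcal H\nabla F_m(v)$. For fixed masks the forward relays are linear, so
$$z_M-\nabla f(v)=\frac1M\sum_m\big[\mathcal B_m\mathcal Hr_m+\mathcal B_m\mathcal H\epsilon_m+(\mathcal B_m\rho_m-\rho_m)\big]+\big(\mathcal H\nabla f(v)-\nabla f(v)\big).$$
We bound the four contributions in turn.

1. By Lemma 4, the first has norm at most $R$.

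2. Given all masks, the coordinates of $\epsilon_m^t$ and $\epsilon_{m'}^{t'}$ are uncorrelated whenever $(m,t)\ne(m',t')$. The relays depend only on the masks, so the sequences $\mathcal B_m\mathcal H\epsilon_m$ are orthogonal. By Lemma 4, the second contribution has squared norm at most
$$M^{-2}\sum_m\|\mathcal H\epsilon_m\|_T^2\le\beta T\bar\sigma^2.$$

3. We have $\rho_m^0=\beta\nabla F_m(w^0)$ and
$$(D\rho_m)^t=\big(\mathcal HD\nabla F_m(v)\big)^t+\beta(1-\beta)^{t+1}\nabla F_m(w^0).$$
Hence $\|D\rho_m\|_T\le L\|Dv\|_T+\sqrt\beta\,\|\nabla F_m(w^0)\|$. By Lemma 4 and (10), the third contribution has squared norm $\lesssim\tau^2L^2\|Dv\|_T^2+\tau^2\beta\Gamma$.

4. The sequence $x=\nabla f(v)-\mathcal H\nabla f(v)$ satisfies
$$x^0=(1-\beta)\nabla f(w^0),\qquad x^{t+1}=(1-\beta)\big(x^t+(D\nabla f(v))^t\big).$$
Thus $\|x\|_T\le L\|Dv\|_T/\beta+\sqrt{2L\Delta/\beta}$.

Use (16), $\tau\le1/\beta$ and $L\|Dv\|_T/\beta=c_2\|z_M\|_T$. The four estimates give
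$$\|z_M-\nabla f(v)\|_T^2\lesssim c_2^2\|z_M\|_T^2+\frac{L\Delta}\beta+\beta\big(T\bar\sigma^2+\tau^2\zeta^2\big).$$
For $hL\le1/2$, smoothness applied to $v^{t+1}=v^t-hz_M^t$ yields
$$G^2+\tfrac12\|z_M\|_T^2\le\frac{2\Delta}h+\|z_M-\nabla f(v)\|_T^2.$$
Choose $c_2$ small enough to absorb the term in $\|z_M\|_T^2$. By (16), $LW\le4c_2\|z_M\|_T$. Therefore (10) gives
$$\mathcal R_T\lesssim\frac{L\Delta}{\beta T}+\frac{\beta(T\bar\sigma^2+\tau^2\zeta^2)}T.$$
The stated choice of $\beta$ proves (9). □

## Appendix E: Proof of Theorem 3

For $x=(x_1,\dots,x_M)$ with mean $\bar x$, put
$$\Phi(x)=\frac1M\sum_m\|x_m-\bar x\|^2,\qquad \Psi(x)=\sum_m\|x_{m+1}-x_m\|^2.$$
The nonzero eigenvalues of the ring Laplacian $\Lambda$ lie in $[4\sin^2(\pi/M),4]$. In particular, $\Psi\ge16\Phi/M$.

Given $x$, one step (4) has mean $(\mathrm{Id}-p\Lambda/3)x$ and total variance $2p(1-p)\Psi(x)/9$. Since $\|\Lambda x\|^2\le4\Psi(x)$, every fixed vector $c$ satisfies
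$$\mathbb E\sum_m\|x_m'-c\|^2\le\sum_m\|x_m-c\|^2-\frac{2p}9\Psi(x).\tag{17}$$
Independence of the links gives $\mathbb E\bar x'=\bar x$ and
$$\mathbb E\|\bar x'-\bar x\|^2=\frac{2p(1-p)}{9M^2}\Psi(x)\le\frac{1-p}M\big(\Phi(x)-\mathbb E\Phi(x')\big).\tag{18}$$

**Part (a).** Put $\phi^t=\mathbb E\Phi(z^t)$ and $\psi^t=\mathbb E\Phi(w_{1k}^t,\dots,w_{Mk}^t)$. The latter does not depend on $k$, and $\psi^0=0$. Applying (17) $C$ times gives
$$\psi^{t+1}\le(1-\gamma/2)\phi^t,\qquad W^2\le\sum_{t<T}\phi^t.$$
For the second inequality, take $c=\bar z^t$ in all $C$ steps.

Let $S=\sum_{t<T}(\phi^t-\psi^{t+1})$, so that $S\ge\frac\gamma2\sum_{t<T}\phi^t$. Convexity of $\Phi$, centering of the sampling errors and Young's inequality give
$$\phi^t\le\Big(1+\frac\gamma4\Big)\psi^t+\frac{2h^2\sigma^2}{KI}+\frac{10h^2}\gamma\Big(\zeta^2+\frac1M\sum_m\mathbb E\|r_m^t\|^2\Big).$$
Also $S\le\sum_{t<T}(\phi^t-\psi^t)$ and $\frac\gamma4\sum_{t<T}\psi^t\le S/2$. Summing over $t$ therefore yields
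$$\gamma W^2\lesssim S\lesssim h^2\Big(\frac{T\sigma^2}{KI}+\frac{T\zeta^2+R^2}\gamma\Big).\tag{19}$$
For small $c_3$, Lemma 1 and (19) imply
$$R^2+L^2W^2\lesssim h^2L^2\Big[G^2+T\Big(\frac{\zeta^2}{\gamma^2}+\frac{\sigma^2}{KI\gamma}+\frac{\sigma^2}I\Big)\Big].\tag{20}$$

Given $z^t$, the $K$ rings are independent and the mean of each ring is a martingale. By (18), the centered sequence $\mu^t=\bar w^{t+1}-\bar z^t$ satisfies $\|\mu\|_T^2\le(1-p)S/n$. Apply Lemma 2 with $Y=\bar w$, $b=\bar r$ and $\nu=-h\bar\epsilon+\mu$. By (19) and $hL\le\gamma$,
$$G^2\lesssim\Delta/h+R^2+hLTV.$$
Insert (20), absorb the term in $G^2$, and use (10). This proves (a).

**Part (b).** Put $a=1-(1-\eta L)^I$. Then $hL/2\le a\le hL\le1/4$. We use two scalar instances.

*Slow instance.* Let every $f_{mk}(w)$ equal $\omega w^2/2$, with $\omega=\min\{L,1/(2hT)\}$, $f(w^0)=\Delta$ and no noise. All models coincide. For $t<T$,
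$$|f'(\bar w^t)|^2=2\omega\Delta(1-\eta\omega)^{2It}\ge\frac{\omega\Delta}2\gtrsim L\Delta\min\Big\{1,\frac1{aT}\Big\}.$$

*Heterogeneous instance.* Let $f_{mk}(w)=Lw^2/2-b_mw$, with $b_m=\zeta\cos(2\pi m/M)$ and $w^0=0$. Add independent Gaussian gradient noise of variance $\sigma^2$. Then $f(w)=Lw^2/2$ and
$$\bar w^{t+1}=(1-a)\bar w^t+\nu^t.$$
The martingale difference $\nu^t$ is the sum of two uncorrelated terms. One is sampling noise, of variance at least $h^2\bar\sigma^2/2$. The other is $\mu^t$ from part (a).

The vector $b$ is an eigenvector of the mean gossip matrix, with eigenvalue
$$\lambda=1-\frac{4p}3\sin^2\frac\pi M\in(0,1).$$
Put $\gamma'=1-\lambda^C$, so that $\gamma'\asymp\gamma$. We have $\mathbb Ez^t=A_tb$, where
$$A_t=\frac aL\sum_{j=0}^t\big((1-a)\lambda^C\big)^j\ge\frac a{2L(a+\gamma')}\qquad\text{for }t\ge1/a.$$
After $j$ gossip steps the mean state is $\lambda^jA_tb$. Also $p\Psi(b)=3(1-\lambda)M\zeta^2/2$. The equality in (18) and Jensen's inequality give
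$$\mathbb E(\mu^t)^2\ge\frac{2p(1-p)}{9KM^2}A_t^2\,\Psi(b)\sum_{j<C}\lambda^{2j}\ge\frac{(1-p)\zeta^2\gamma'A_t^2}{6n}.$$

Now $\mathbb E(\bar w^t)^2=\sum_{j<t}(1-a)^{2(t-1-j)}\mathbb E(\nu^j)^2$. For $t\ge2\lceil1/a\rceil$, the last $\lceil1/a\rceil$ terms have $j\ge1/a$ and weights at least $1/10$. Thus, whenever $aT\ge8$,
$$\frac1T\sum_{t<T}\mathbb E|f'(\bar w^t)|^2\gtrsim a\bar\sigma^2+\frac{(1-p)\zeta^2}n\cdot\frac{a\gamma'}{(a+\gamma')^2}.\tag{21}$$

There are three cases.

- If $aT<8$, the slow instance gives a lower bound of order $L\Delta$.
- If $aT\ge8$ and $a>\gamma'$, then (21) gives a lower bound of order $(1-p)\zeta^2\gamma'/n$.
- Otherwise the two instances give lower bounds of orders $L\Delta/(aT)$ and $aV$. The larger is at least their geometric mean $\sqrt{L\Delta V/T}$.

The bounds in the first two cases are positive and independent of $T$ and $\eta$. They exceed $\sqrt{L\Delta V/T}$ for all sufficiently large $T$. □
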